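# Representing Piecewise-Linear Functions with Few Break Hyperplanes by Few Maxima of Small Arity

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimal arity of a continuous piecewise-linear function $F\colon\mathbb{R}^n\to\mathbb{R}$ is the least $s$ such that $F$ is a linear combination of maxima of $s$ affine-linear functions. We prove that if the minimal arity is $k+1$, then the gradient of $F$ jumps across at least $k(k+1)/2$ hyperplanes. This bound is sharp, and only braid arrangements attain it. We deduce that, in any dimension, a function with $m$ such break hyperplanes is a linear combination of at most $e^{4\sqrt m}$ maxima of minimal arity, although it can have $2^m$ linear regions. Examples show that $2^{\Omega(\sqrt m)}$ such maxima can be necessary. For minimal arity $k+1\ge2$ and $m\ge k(k+1)/2$, the worst-case number lies between $(m/(2k^2))^k$ and $(30m/k^2)^k$.

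**Index Terms**

Continuous piecewise-linear function, minimal arity, hyperplane arrangement, lower bound, ReLU neural network.

## I. Introduction

By a theorem of Wang and Sun [1], every continuous piecewise-linear (CPWL) function $F\colon\mathbb{R}^n\to\mathbb{R}$ has a decomposition

$$F=\sum_{i\in I}c_i\max(F_{i,1},\dots,F_{i,s}),\tag{1}$$

with real coefficients $c_i$, affine-linear arguments $F_{i,j}$, and $s\le n+1$. Arguments may be repeated. We call $s$ the *arity* and $|I|$ the *length* of the decomposition, and we write $\operatorname{ar}(F)$ for the minimal arity. The value $n+1$ is attained [2], [3].

Koutschan, Ponomarchuk, and Schicho [4] determined $\operatorname{ar}(F)$ from the iterated jumps of $\nabla F$ along flags of affine subspaces. They also exhibited two functions with the same tessellation and different minimal arities. The tessellation therefore does not determine the arity, and one may ask how strongly it restricts the arity and the length.

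We study this question in terms of the number $m$ of *break hyperplanes* of $F$, which are the affine hulls of the walls between its linear regions. The results are as follows.

1. If $\operatorname{ar}(F)=k+1\ge2$, then at least $\binom{k+1}{2}$ break hyperplanes pass through one point (Theorem III.4). Consequently,
$$\operatorname{ar}(F)\le\min\Big\{n+1,\ \Big\lfloor\tfrac{1+\sqrt{1+8m}}{2}\Big\rfloor\Big\}.\tag{2}$$
For all $n$ and $m$, this bound is attained by a function with at most $m$ break hyperplanes. We also prove sharp lower bounds in every higher codimension.
2. The function $F$ has a decomposition of minimal arity and length at most $e^{4\sqrt m}$. If $\operatorname{ar}(F)=k+1\ge 2$, then length $(30m/k^2)^k$ also suffices (Theorem IV.5).
3. Both length bounds are optimal up to the values of the constants $4$ and $30$ (Theorem IV.6). We do not determine the best constants.

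The square root is a consequence of continuity. On $m$ coordinate hyperplanes, the piecewise-constant functions already form a space of dimension $2^m$.

The principle that higher-order terms require degenerate intersections of region boundaries comes from circuit theory. Statement 1 for $k=2$ is classical, see [5]. Kahlert and Chua [6] counted parameters for configurations with degenerate intersections of higher order, and Julián [7] gave a functional form for minimal degenerate intersections.

The result closest to ours is due to Padrol, Pilaud, and Poullot [8, Theorem 2.5]. For the hyperplanes $x_u=x_v$ given by the edges of a graph, they showed that the maxima over cliques form a basis of the homogeneous CPWL functions. For these arrangements, bounds of the above kind follow by counting cliques in a graph with $m$ edges. Our bounds hold for arbitrary affine arrangements.

The general size bounds known to us depend on the number of linear pieces, such as the bound of $O(q^2)$ neurons for $q$ convex pieces in [9]. Here $q$ can be $2^m$. We obtain $2^{O(\sqrt m)}$ neurons, which is optimal up to the constant in the exponent. Two hidden layers are now known to suffice for every CPWL function [10], [11], and for that depth we obtain $2^{O(\sqrt m\log m)}$ neurons.

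Section II recalls the delta functions of [4] and derives an exchange property for flags. Section III contains the lower bound on the number of hyperplanes. Section IV contains the length bounds, the matching examples, and consequences for polytopes and neural networks.

**Example I.1.** The function $G_1=\max(0,x,y,z)$ has four linear regions, six break planes, and minimal arity four. The function

$$G_2=\max(0,\ y,\ z,\ 2x,\ x+y,\ x+z,\ y+z)$$

has seven linear regions, whose closures have only the origin in common. However, it has just five break planes: $x=0$, $y=0$, $z=0$, $x=y$, and $x=z$. By (2), every CPWL function that breaks only along these planes has minimal arity at most three. Indeed, $G_2=\max(0,x,y)+\max(0,x,z)$.

## II. Piecewise-constant functions and flags

We first fix the notation for arrangements and recall the notions from [4] that we need.

**Definition II.1.** An *arrangement* $\mathcal A$ is a finite set of affine hyperplanes in $\mathbb{R}^n$. Its *chambers* are the components of $\mathbb{R}^n\setminus\bigcup\mathcal A$. Its *flats* are $\mathbb{R}^n$ and the non-empty intersections of its members. For a flat $X$, we put $\mathcal A_X:=\{H\in\mathcal A\mid H\supseteq X\}$.

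By $C(\mathcal A)$ we denote the vector space of continuous functions $\mathbb{R}^n\to\mathbb{R}$ that are affine-linear on every chamber. A function is CPWL if it lies in $C(\mathcal A)$ for some $\mathcal A$.

**Definition II.2.** A *piecewise-constant (PC) function* on an affine space $\Gamma$ takes values in a real vector space, and it is defined and locally constant outside finitely many hyperplanes of $\Gamma$. Two PC functions are identified if they agree wherever both are defined.

For every hyperplane $H$ of $\Gamma$, we fix a positive side and a vector $v$ pointing to that side. The *jump* of a PC function $f$ across $H$ is the following PC function on $H$:

$$\Delta_f(H)(x):=\lim_{\varepsilon\downarrow0}\big(f(x+\varepsilon v)-f(x-\varepsilon v)\big).$$

**Definition II.3.** A *flag* of length $k$ in $\Gamma$ is a sequence $\mathcal H=(H_1,\dots,H_k)$ in which $H_i$ is a hyperplane of $H_{i-1}$, where $H_0:=\Gamma$. The *delta function* $\Delta_f(\mathcal H)$ is the PC function on $H_k$ obtained from $f$ by taking the jumps across $H_1,\dots,H_k$ in turn. For $k=0$, it is $f$.

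The flag is *critical* for $f$ if $\Delta_f(\mathcal H)\ne0$. The largest length of a critical flag is denoted by $\operatorname{cfl}(f)$, with $\operatorname{cfl}(0):=0$.

The delta function is linear in $f$, and the choice of positive sides affects only its sign. Initial segments of critical flags are critical.

**Lemma II.4.** *Let $f$ be a PC function on $\mathbb{R}^n$ that is constant on the chambers of $\mathcal A$.*

*(a) All members of a critical flag are flats of $\mathcal A$.*

*(b) If no extension of a flag $\mathcal H$ by one member is critical, then $\Delta_f(\mathcal H)$ is constant.*

*(c) If $f=\nabla F$ with $F\in C(\mathcal A)$ and $k\ge1$, then all values of $\Delta_f(H_1,\dots,H_k)$ are normal to $H_1$.*

*Proof.* (a) By induction on $i$, the function $\Delta_f(H_1,\dots,H_i)$ is locally constant outside the sets $H\cap H_i$ with $H\in\mathcal A$ and $H\not\supseteq H_i$. A non-zero jump can occur only across one of these sets.

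(b) Any two points at which $\Delta_f(\mathcal H)$ is defined can be joined by a path that crosses the exceptional hyperplanes one at a time. The value does not change at any crossing.

(c) The affine-linear pieces of $F$ on the two sides of a wall in $H_1$ agree on that wall. Hence their gradients differ by a normal vector of $H_1$. Further jumps are differences of such vectors. □

Formally, the *break hyperplanes* of $F$ are the hyperplanes $H$ with $\Delta_{\nabla F}(H)\neq0$. They form an arrangement $\mathcal A(F)$. The path argument in (b), applied inside each chamber of $\mathcal A(F)$, shows that $F\in C(\mathcal A(F))$.

In view of (b), the main theorem of [4] reads as follows.

**Theorem II.5** ([4]). *Every CPWL function $F$ satisfies $\operatorname{ar}(F)=\operatorname{cfl}(\nabla F)+1$.*

**Example II.6.** Let $M=\max(x_0,x_1,\dots,x_k)$ on $\mathbb{R}^k$, where $x_0:=0$. For $S\subseteq\{0,\dots,k\}$, let $H_S$ be the subspace on which the $x_i$ with $i\in S$ have a common value $x_S$.

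Consider a chain $S_1=\{a,b\}\subset S_2\subset\dots\subset S_j$ with $|S_i|=i+1$. By induction on $j$, the delta function of $\nabla M$ along $(H_{S_1},\dots,H_{S_j})$ is $\pm\nabla(x_a-x_b)$ times the indicator function of

$$\{x\in H_{S_j}\mid x_{S_j}>x_l\text{ for all }l\notin S_j\}.$$

This set is an orthant whose walls lie in the subspaces $H_{S_j\cup\{l\}}$. Thus the critical flags are exactly those given by chains. There are $(k+1)!/2$ critical flags of length $k$, and $\binom{k+1}{j+1}$ subspaces occur as their $j$-th member.

The next lemma distinguishes gradients from arbitrary PC functions. The relation in its proof is the standard relation among flags of an arrangement, cf. [12].

**Lemma II.7.** *Let $\mathcal H=(H_1,\dots,H_k)$ be critical for a PC function $f$ on $\mathbb{R}^n$, and let $1\le i<k$. Then some critical flag differs from $\mathcal H$ exactly in the $i$-th member. If $f$ is the gradient of a CPWL function and $i=1$, then there are at least two such flags.*

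*Proof.* Put $g:=\Delta_f(H_1,\dots,H_{i-1})$. Choose finitely many hyperplanes of $H_{i-1}$, including $H_i$, outside which $g$ is locally constant. Let $L_1,\dots,L_r$ be those that contain $H_{i+1}$, and let $x\in H_{i+1}$ lie on none of the others. Near $x$, the $L_t$ divide $H_{i-1}$ into $2r$ sectors, and $g$ is constant on each sector.

Go once around $H_{i+1}$ near $x$, in a sense that is fixed independently of $x$. Let $J_t$ and $J_t'$ be the increments of $g$ at the two halves of $L_t$. One half is crossed towards the positive side of $L_t$, and the other towards the negative side. Up to a common sign, the values of $\Delta_g(L_t)$ on these halves are therefore $J_t$ and $-J_t'$. Hence

$$\Delta_g(L_t,H_{i+1})(x)=\sigma_t(J_t+J_t'),$$

where $\sigma_t=\pm1$ does not depend on $x$. The $2r$ increments add up to zero. Taking the remaining jumps gives

$$\sum_{t=1}^r\sigma_t\,\Delta_f(H_1,\dots,H_{i-1},L_t,H_{i+1},\dots,H_k)=0.\tag{3}$$

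The summand with $L_t=H_i$ is non-zero, so another summand is non-zero as well.

Now let $f$ be a gradient and $i=1$. By Lemma II.4(c), the summands in (3) take their values in pairwise different lines through the origin. Two such non-zero functions cannot cancel, so at least three summands are non-zero. □

## III. Minimal number of hyperplanes

The lower bound uses only the conclusion of Lemma II.7, which we turn into a definition.

**Definition III.1.** Let $\Phi$ be a finite non-empty set of flags of length $k\ge1$ in an affine space $\Gamma$, all with the same last member $X$. We call $\Phi$ an *exchange family* if, for every $\mathcal H\in\Phi$ and $1\le i<k$, some flag in $\Phi$ differs from $\mathcal H$ exactly in the $i$-th member. The family is *strong* if $k=1$, or if there are always at least two such flags for $i=1$.

Let $k\geq2$. The flags of $\Phi$ with a given $(k-1)$-st member form, after deletion of $X$, an exchange family of length $k-1$. It is strong if $\Phi$ is strong. Likewise, the flags with a given first member $Z$ form, after deletion of $Z$, an exchange family of length $k-1$ in $Z$.

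Part (c) of the next lemma adapts the classical argument that a polytope has at least as many faces as a simplex of the same dimension. See also [13] for a homological relative.

**Lemma III.2.** *Let $\Phi$ be an exchange family of length $k$ in $\Gamma$ with last member $X$.*

*(a) For every hyperplane $H\supseteq X$ of $\Gamma$, some flag in $\Phi$ has $H_{k-1}\not\subseteq H$.*

*(b) For every affine subspace $Y\supsetneq X$ of $\Gamma$, some flag in $\Phi$ has $H_1\not\supseteq Y$.*

*(c) For $0\le j\le k$, at least $\binom kj$ subspaces occur as $H_j$ in the flags of $\Phi$.*

*Proof.* (a) Choose a flag for which the first index $i$ with $H_i\subseteq H$ is as large as possible. Then $H_i=H_{i-1}\cap H$. If $i<k$, exchanging $H_i$ gives a flag whose $i$-th member is not contained in $H$, a contradiction. Thus $i=k$.

(b) Choose a flag for which the last index $i$ with $H_i\supseteq Y$ is as small as possible. Then $i<k$, and $H_i$ is the affine hull of $H_{i+1}\cup Y$. If $i\ge1$, exchanging $H_i$ gives a flag whose $i$-th member does not contain $Y$, a contradiction. Thus $i=0$.

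(c) We use induction on $k$. The cases $j=0$ and $j=k$ are trivial, so let $0<j<k$. Let $Y$ be the $(k-1)$-st member of some flag. By (b), there is a first member $Z\not\supseteq Y$.

The flags through $Y$ supply at least $\binom{k-1}{j}$ subspaces of codimension $j$, all of which contain $Y$. The flags through $Z$ supply at least $\binom{k-1}{j-1}$, none of which contains $Y$. The sum is $\binom kj$. □

By a *braid arrangement of rank $k$* we mean the set of hyperplanes $\{g_i=g_j\}$, $0\le i<j\le k$, where $g_0=0$ and $g_1,\dots,g_k$ are affine-linear functions with linearly independent gradients.

**Lemma III.3.** *Let $\Phi$ be a strong exchange family of length $k$ in $\mathbb{R}^n$.*

*(a) For $1\le j\le k$, at least $\binom{k+1}{j+1}$ subspaces occur as $j$-th members.*

*(b) The family contains at least $(k+1)!/2$ flags.*

*(c) If there are exactly $\binom{k+1}{2}$ first members, then they form a braid arrangement of rank $k$.*

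*Proof.* We use induction on $k$. All claims are trivial for $k=1$. Let $k\ge2$, let $X$ be the last member, and let $Y$ be the $(k-1)$-st member of some flag. Put

$$\Phi':=\{\mathcal H\in\Phi\mid H_1\not\supseteq Y\}.$$

We claim that $\Phi'$ is an exchange family. It is non-empty by Lemma III.2(b), and exchanges at positions $i\ge2$ do not leave $\Phi'$. At position $1$, a flag $\mathcal H\in\Phi'$ has two replacements $H_1',H_1''$ in $\Phi$. If both contained $Y$, we would get

$$Y\subseteq H_1'\cap H_1''=H_2\subseteq H_1,$$

which is false. So one of the replacements stays in $\Phi'$, and the claim holds.

(a) The case $j=k$ is trivial. For $j<k$, the flags through $Y$ supply, by induction, at least $\binom{k}{j+1}$ subspaces, all of which contain $Y$. By Lemma III.2(c), the family $\Phi'$ supplies at least $\binom kj$ subspaces, none of which contains $Y$. The sum is $\binom{k+1}{j+1}$.

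(b) By (a), there are at least $k+1$ choices for the $(k-1)$-st member. By induction, each occurs in at least $k!/2$ flags.

(c) Both counts in the proof of (a) must be exact for $j=1$. Hence $\Phi'$ has exactly $k$ first members $Z_1,\dots,Z_k$. Their intersection is $X$, because a larger intersection would contradict Lemma III.2(b).

Choose $y\in Y\setminus X$. No $Z_i$ contains $y$, so we can write $Z_i=\{g_i=0\}$ with $g_i(y)=1$. Since $X$ has codimension $k$, the gradients of $g_1,\dots,g_k$ are linearly independent.

Fix $i$. By Lemma III.2(c), applied inside $Z_i$, the flags starting with $Z_i$ have at least $k-1$ different second members. Exchanging the first member within $\Phi'$ shows that each of them has the form $Z_i\cap Z_j$ with $j\ne i$. Therefore all these intersections occur.

Since $\Phi$ is strong, $Z_i\cap Z_j$ lies in a third first member $H$ of $\Phi$. By linear independence, $H$ is none of $Z_1,\dots,Z_k$, so it contains $Y$ and hence $y$. The only hyperplane through $Z_i\cap Z_j$ and $y$ is $\{g_i=g_j\}$. We have now found all $\binom{k+1}{2}$ first members. □

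**Theorem III.4.** *Let $F$ be a CPWL function, and let $X$ be the last member of a critical flag of $\nabla F$ of length $k\ge1$. Such an $X$ exists whenever $\operatorname{ar}(F)\ge k+1$.*

*(a) At least $\binom{k+1}{2}$ break hyperplanes of $F$ contain $X$. In the case of equality, they form a braid arrangement of rank $k$.*

*(b) At least $(k+1)!/2$ critical flags end in $X$. For $1\le j\le k$, at least $\binom{k+1}{j+1}$ subspaces occur as their $j$-th member.*

*The function $\max(0,x_1,\dots,x_k)$ attains all these bounds simultaneously.*

*Proof.* The existence of $X$ follows from Theorem II.5. By Lemmas II.4(a) and II.7, the critical flags ending in $X$ form a strong exchange family. Their first members are break hyperplanes containing $X$. Now apply Lemma III.3 and Example II.6. □

Together with $\operatorname{ar}(F)\le n+1$, this proves (2) and its sharpness. Distinct hyperplanes through a common point are not parallel. Thus (2) remains true if $m$ is replaced by the number of normal directions of break hyperplanes, or by the largest number of break hyperplanes through one point.

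## IV. Short decompositions

We now use Theorem III.4 to bound the length. We expand one directional derivative of $F$ in indicator functions of orthants and integrate the expansion. We then show that a suitable ordering of the hyperplanes leaves only few terms.

Fix an arrangement $\mathcal A$ of $m\ge1$ hyperplanes and a vector $w$ parallel to none of them. Write each $H\in\mathcal A$ as $\{g_H=0\}$, where $g_H$ is affine-linear and normalized by $g_H(x+tw)=g_H(x)+t$. For $B\subseteq\mathcal A$, put

$$\chi_B:=\text{indicator function of }\{g_H<0\text{ for all }H\in B\},\qquad M_B:=\max\big(\{0\}\cup\{g_H\mid H\in B\}\big).$$

**Definition IV.1.** Fix a linear order on $\mathcal A$. For a flat $X\ne\mathbb{R}^n$, let $\mu(X)$ be the least element of $\mathcal A_X$.

A flag of flats is *admissible* if $\mu(H_i)\not\supseteq H_{i-1}$ for all $i$. A set $B\subseteq\mathcal A$ is an *nbc set* if its normals are linearly independent and $\mu(\bigcap B')\in B'$ for every non-empty $B'\subseteq B$. For an nbc set $B=\{b_1>\dots>b_k\}$, we put

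$$\mathcal H_B:=(b_1,\ b_1\cap b_2,\ \dots,\ b_1\cap\dots\cap b_k).$$

These are the usual no-broken-circuit sets, and $B\mapsto\mathcal H_B$ is a bijection onto the admissible flags. Indeed, the members of $\mathcal H_B$ satisfy $\mu(H_i)=b_i$, so $\mathcal H_B$ is admissible and determines $B$.

Conversely, given an admissible flag, put $b_i:=\mu(H_i)$. Then $H_i=H_{i-1}\cap b_i$ and $b_1>\dots>b_k$. If $i$ is the largest index occurring in a non-empty set $B'\subseteq\{b_1,\dots,b_k\}$, then $\bigcap B'\supseteq H_i$, and therefore $\mu(\bigcap B')=b_i$.

The following lemma is a form of the theorem of Varchenko and Gelfand on Heaviside functions [12]. We include a proof of the version we need.

**Lemma IV.2.** *Let $f$ be real-valued and constant on the chambers of $\mathcal A$. There is a unique expansion $f=\sum_Bc_B\chi_B$ over the nbc sets. If $B$ is inclusion-maximal among the sets with $c_B\ne0$, then $\mathcal H_B$ is critical for $f$.*

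*Proof.* The proof has three steps.

*Step 1: If $f$ has a critical flag of length $k$, then it has an admissible one of length $k$.* Suppose that $H_j,\dots,H_k$ have been chosen and form the tail of a critical flag. Consider all critical flags of length $k$ with this tail. By Lemma II.7, their initial segments of length $j$ form an exchange family. By Lemma III.2(a), we can choose the preceding member so that $H_{j-1}\not\subseteq\mu(H_j)$. Do this for $j=k,k-1,\dots,2$. The condition for $j=1$ holds automatically.

*Step 2: For nbc sets $B$ and $B'$, we have*

$$\Delta_{\chi_B}(\mathcal H_B)=\pm1,\qquad\Delta_{\chi_B}(\mathcal H_{B'})=0\ \text{ if }B'\not\subseteq B.\tag{4}$$

The functions $g_H$ with $H\in B$ are part of an affine coordinate system, and $\chi_B$ is a product of step functions in these coordinates. Each jump along $\mathcal H_B$ removes one factor, up to sign. This gives the first equation.

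If $\mathcal H_{B'}$ is critical for $\chi_B$, then Lemma II.4(a), applied to the arrangement $B$, shows that each member $H_i$ is the intersection of a subset of $B$. Since $B$ is an nbc set, $\mu(H_i)\in B$. The hyperplanes $\mu(H_i)$ are the elements of $B'$, so $B'\subseteq B$.

*Step 3: The expansion.* We prove existence by induction on $k=\operatorname{cfl}(f)$. For $k=0$, the function is constant, hence a multiple of $\chi_\emptyset$.

For $k\ge1$, all delta functions of length $k$ are constant by Lemma II.4(b). By (4), we can therefore choose numbers $c_B$ such that

$$f':=f-\sum_{|B|=k}c_B\chi_B$$

has no admissible critical flag of length $k$. By Step 1, it has no critical flag of length $k$ at all. Thus $\operatorname{cfl}(f')<k$, and the induction hypothesis applies.

Finally, consider any expansion of $f$, and let $B$ be inclusion-maximal with $c_B\ne0$. Then (4) gives $\Delta_f(\mathcal H_B)=\pm c_B\ne0$. This proves the last assertion, and applying it to $f=0$ proves uniqueness. □

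The next step, integration in a generic direction, is in the spirit of Lawrence's signed decomposition of a polytope into simplices [14].

**Lemma IV.3.** *Let $F\in C(\mathcal A)$, and suppose that $\langle w,\nabla F\rangle=\sum_Bc_B\chi_B$. Then there is an affine-linear function $\ell$ such that*

$$F=\ell-\sum_{B\ne\emptyset}c_BM_B.\tag{5}$$

*Proof.* Put $E:=F+\sum_{B\ne\emptyset}c_BM_B$. Every line with direction $w$ meets $\bigcup\mathcal A$ in finitely many points. Outside these points, the derivative of $M_B$ along the line is $1-\chi_B$, so the derivative of $E$ is the constant $\sum_Bc_B$. Since $E$ is continuous, it is affine-linear on every such line.

On the chamber $D:=\{g_H<0\text{ for all }H\in\mathcal A\}$, all $M_B$ vanish. Hence $E$ agrees on $D$ with an affine-linear function $\ell$. Every line with direction $w$ meets $D$ in a half-line, so $E=\ell$ everywhere. □

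We call a flag of flats *rich* if $|\mathcal A_{H_i}|\ge\binom{i+1}{2}$ for all $i$. This property does not depend on the order. For $F\in C(\mathcal A)$, every critical flag of $\nabla F$ is rich, by Theorem III.4(a) applied to its initial segments.

**Lemma IV.4.** *Let $R_j$ be the number of rich admissible flags of length $j$. If the order on $\mathcal A$ is chosen uniformly at random, then*

$$\mathbb E[R_j]\le\frac{(2m)^j}{j!\,(j+1)!}.$$

*Proof.* Consider a rich flag of length $j$, and put $m_i:=|\mathcal A_{H_i}|$, with $m_0=0$. The least element of $\mathcal A_{H_i}$ lies outside $\mathcal A_{H_{i-1}}$ with probability $(m_i-m_{i-1})/m_i$. This event is independent of the order induced on $\mathcal A_{H_{i-1}}$, which decides the corresponding events for smaller indices. The flag is therefore admissible with probability

$$\prod_{i=1}^j\frac{m_i-m_{i-1}}{m_i}\le\prod_{i=1}^j\frac{m_i-m_{i-1}}{\binom{i+1}{2}}.\tag{6}$$

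Fix $H_{i-1}$. Any $H\in\mathcal A_{H_i}\setminus\mathcal A_{H_{i-1}}$ determines $H_i$, because $H_i=H_{i-1}\cap H$. Hence the sum of $m_i-m_{i-1}$ over all choices of $H_i$ is at most $m$. Summing (6) first over $H_j$, then over $H_{j-1}$, and so on, we obtain

$$\mathbb E[R_j]\le\prod_{i=1}^j\frac{m}{\binom{i+1}{2}}=\frac{(2m)^j}{j!\,(j+1)!}.\qquad\square$$

**Theorem IV.5.** *Let $\mathcal A$ be an arrangement of $m\geq1$ hyperplanes in $\mathbb{R}^n$, and let $k\ge1$.*

*(a) There is a set of at most*

$$T(m,k):=\sum_{j=1}^k\frac{(4m)^j}{j!\,(j+1)!}$$

*maxima, each with at most $k+1$ arguments, such that every $F\in C(\mathcal A)$ with $\operatorname{ar}(F)\le k+1$ is an affine-linear function plus a linear combination of these maxima.*

*(b) Every $F\in C(\mathcal A)$ with $\operatorname{ar}(F)=k+1$ has a decomposition of arity $k+1$ and length at most*

$$\min\big\{e^{4\sqrt m},\ (30m/k^2)^k\big\}.$$

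*(c) We have $\dim C(\mathcal A)\le n+e^{\sqrt{8m}}$.*

*Proof.* (a) By Lemma IV.4, some order satisfies $\sum_{j=1}^k2^jR_j\le T(m,k)$. Fix such an order. Take all $M_B$ for which $B$ is a non-empty subset of an nbc set $B'$ with $|B'|\le k$ and $\mathcal H_{B'}$ rich. There are at most $T(m,k)$ of them.

Let $F\in C(\mathcal A)$ with $\operatorname{ar}(F)\le k+1$, and expand $\langle w,\nabla F\rangle$ by Lemma IV.2. Every $B$ with $c_B\ne0$ lies in an inclusion-maximal set $B'$ with $c_{B'}\neq0$. The flag $\mathcal H_{B'}$ is critical for $\langle w,\nabla F\rangle$, and hence for $\nabla F$. It is therefore rich, and its length is at most $k$ by Theorem II.5. Thus (5) uses only the chosen maxima.

(b) By (a), length $1+T(m,k)$ suffices. For $y\ge0$, we have

$$\sum_{j\ge0}\frac{y^j}{j!\,(j+1)!}\le\Big(\sum_{j\ge0}\frac{y^{j/2}}{j!}\Big)^2=e^{2\sqrt y}.\tag{7}$$

Taking $y=4m$ gives the first bound. For the second, put $\lambda:=4m/k^2$. Theorem III.4 gives $m\ge\binom{k+1}{2}$, so $\lambda\ge1$. By (7) and $4e^2<30$,

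$$1+T(m,k)\le\lambda^k\sum_{j=0}^k\frac{k^{2j}}{j!\,(j+1)!}\le(e^2\lambda)^k\le(30m/k^2)^k.$$

(c) By Lemma IV.4 and (7), some order satisfies $\sum_{j\ge1}R_j\le e^{\sqrt{8m}}-1$. Map $F\in C(\mathcal A)$ to the list of those coefficients $c_B$ of $\langle w,\nabla F\rangle$ for which $B\ne\emptyset$ and $\mathcal H_B$ is rich. This map is linear, since the expansion is unique.

If $F$ lies in the kernel, then $c_B=0$ for all $B\neq\emptyset$, because an inclusion-maximal exception would have a rich flag. By Lemma IV.3, $F$ is then affine-linear. Hence $\dim C(\mathcal A)\le(n+1)+(e^{\sqrt{8m}}-1)$. □

We turn to the matching examples. The maxima in part (b) below are the support functions of the type B simplices studied in [15].

**Theorem IV.6.** *Let $k\ge1$.*

*(a) Let $m\ge\binom{k+1}{2}$ and $q:=\lfloor(m+\binom k2)/k^2\rfloor$. The convex function*

$$F(x)=\sum_{p\in\{1,\dots,q\}^k}\max(0,x_1-p_1,\dots,x_k-p_k)$$

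*on $\mathbb{R}^k$ has at most $m$ break hyperplanes and minimal arity $k+1$. Every decomposition of $F$ of arity $k+1$ has length at least $q^k\ge(m/(2k^2))^k$.*

*(b) There is a convex CPWL function on $\mathbb{R}^k$ with at most $k^2$ break hyperplanes such that every expression for it, built from the variables and real constants by addition, multiplication, and maxima, uses at least $3^k-1$ different constants.*

*Proof.* (a) The break hyperplanes have the form $x_i=p_i$ or $x_i-x_j=p_i-p_j$. Their number is at most

$$kq+(2q-1)\binom k2=qk^2-\binom k2\le m.$$

The assumption on $m$ gives $q\ge1$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, we also have $q\ge m/(2k^2)$.

Consider any maximum $M=\max(g_0,\dots,g_k)$ of affine-linear functions on $\mathbb{R}^k$. The hyperplanes among the sets $\{g_i=g_j\}$ have at most one zero-dimensional flat. Indeed, if the gradients of $g_1-g_0,\dots,g_k-g_0$ are dependent, every flat contains a line. If they are independent, all these hyperplanes pass through one point. By Lemma II.4(a), all critical flags of $\nabla M$ of length $k$ therefore end in the same point.

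By Example II.6, the summand of $F$ with index $p$ has a critical flag of length $k$ ending in $p$. This flag is critical for no other summand, so it is critical for $\nabla F$. In particular, $\operatorname{ar}(F)=k+1$. In any decomposition of arity $k+1$, the flag must be critical for the gradient of some term. Each term serves at most one $p$, so there are at least $q^k$ terms.

(b) Put $Q:=\{-1,0,1\}^k$. For $\varepsilon\in Q$, let

$$\varphi_\varepsilon(x):=\max(0,\varepsilon_1x_1,\dots,\varepsilon_kx_k).$$

These functions break only along the $k^2$ hyperplanes $x_i=0$ and $x_i=\pm x_j$. For $y\in Q$, we have

$$1-\varphi_\varepsilon(y)=\prod_{i=1}^k\big(1-\max(0,\varepsilon_iy_i)\big).$$

The three possible factors have the value vectors $(0,1,1)$, $(1,1,1)$, and $(1,1,0)$ on $\{-1,0,1\}$, and these form a basis of $\mathbb Q^3$. Hence the constant $1$ and the $\varphi_\varepsilon$ with $\varepsilon\ne0$ restrict to a basis of $\mathbb Q^Q$.

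Choose positive numbers $c_\varepsilon$, $\varepsilon\neq0$, that are algebraically independent over $\mathbb Q$, and put $F:=\sum_{\varepsilon\ne0}c_\varepsilon\varphi_\varepsilon$. Every $c_\varepsilon$ is a rational linear combination of the values $F(y)$, $y\in Q$. For any expression for $F$, these values lie in the field generated by its constants, since a maximum returns one of its arguments. That field has transcendence degree at least $3^k-1$, so it needs at least $3^k-1$ generators. □

For $m\ge2$, take $k=\lfloor\sqrt{m/2}\rfloor$ in (a). Then $q\ge2$, and the required length is at least $2^{\lfloor\sqrt{m/2}\rfloor}$. Together with Theorem IV.5, this shows that the worst-case length at minimal arity, over all dimensions, is $2^{\Theta(\sqrt m)}$.

We end with two applications.

**Corollary IV.7.** *Let $P\subset\mathbb{R}^n$ be a convex polytope whose edges have $m\ge1$ different directions.*

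*(a) There are simplices $S_1,\dots,S_t$ of dimension less than $\sqrt{2m}$, with $t\le e^{4\sqrt m}$, and an index $r$ such that the Minkowski sums $P+S_1+\dots+S_r$ and $S_{r+1}+\dots+S_t$ are equal.*

*(b) If $P$ is simple and $n$-dimensional, then it has fewer than $n+e^{\sqrt{8m}}$ facets.*

*Proof.* Let $\mathcal A$ consist of the $m$ linear hyperplanes orthogonal to the edges of $P$. They contain the walls of the normal fan, so the support function $h_P$ lies in $C(\mathcal A)$.

(a) Apply the construction of Theorem IV.5 to $h_P$. Each function $|c_B|M_B$ that occurs in (5) is the support function of a simplex of dimension $|B|$, and $\binom{|B|+1}{2}\le m$. The function $\ell$ vanishes at the origin, so it is the support function of a point. Move the negative terms to the other side.

(b) The normal fan of $P$ is simplicial. Arbitrary values on generators of its rays therefore extend to a function in $C(\mathcal A)$ that vanishes at the origin. The number of rays, which is the number of facets, is thus less than $\dim C(\mathcal A)$. □

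The order of the exponent in (b) is optimal. The type B permutahedron in $\mathbb{R}^k$ is simple, and it has $k^2$ edge directions and $3^k-1$ facets. Simplicity is needed, since a zonotope with $m\ge n$ generic generators has $2\binom{m}{n-1}$ facets.

**Corollary IV.8.** *Every CPWL function $\mathbb{R}^n\to\mathbb{R}$ with at most $m$ break hyperplanes, where $m\ge2$, is computed by*

*(a) a ReLU network with at most $\frac12\log_2m+O(1)$ hidden layers and $2^{O(\sqrt m)}$ hidden neurons, and by*

*(b) a ReLU network with two hidden layers and $2^{O(\sqrt m\log m)}$ hidden neurons.*

*The implied constants do not depend on $n$. For $n=\lfloor\sqrt m\rfloor$, some such function needs $2^{\Omega(\sqrt m)}$ hidden neurons at every depth.*

*Proof.* By (2) and Theorem IV.5, the function is a linear combination of at most $e^{4\sqrt m}$ maxima of $s=O(\sqrt m)$ arguments. The maximum of $s$ numbers is computed with $\lceil\log_2s\rceil$ hidden layers and $O(s)$ neurons [16]. By [11, Theorem 2], it is also computed with two hidden layers of widths $O(s^2)$ and $2^{O(s\log s)}$. Placing these networks side by side proves (a) and (b).

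A network with $n$ inputs and $N$ hidden neurons has at most $(N+n+1)^2$ parameters. For the function of Theorem IV.6(b) with $k=n=\lfloor\sqrt m\rfloor$, this number must be at least $3^n-1$. □

## References

[1] S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Trans. Inf. Theory*, 51(12):4425–4431, 2005.

[2] C. Hertrich, A. Basu, M. Di Summa, and M. Skutella. Towards lower bounds on the depth of ReLU neural networks. *SIAM J. Discrete Math.*, 37(2):997–1029, 2023.

[3] C. Koutschan, B. Moser, A. Ponomarchuk, and J. Schicho. Representing piecewise linear functions by functions with small arity. arXiv:2305.16933, 2023.

[4] C. Koutschan, A. Ponomarchuk, and J. Schicho. Representing piecewise-linear functions by functions with minimal arity. arXiv:2406.02421, 2024.

[5] L. O. Chua and A.-C. Deng. Canonical piecewise-linear representation. *IEEE Trans. Circuits Syst.*, 35(1):101–111, 1988.

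[6] C. Kahlert and L. O. Chua. The complete canonical piecewise-linear representation I: The geometry of the domain space. Technical Report UCB/ERL M90/26, University of California, Berkeley, 1990.

[7] P. Julián. The complete canonical piecewise-linear representation: Functional form for minimal degenerate intersections. *IEEE Trans. Circuits Syst. I*, 50(3):387–396, 2003.

[8] A. Padrol, V. Pilaud, and G. Poullot. Deformed graphical zonotopes. arXiv:2111.12422, 2021.

[9] K.-L. Chen, H. Garudadri, and B. D. Rao. Improved bounds on neural complexity for representing piecewise linear functions. *NeurIPS*, 35:7167–7180, 2022.

[10] F. Brunck, C. Hertrich, K. Ruess, J. Stade, and A. Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

[11] J. P. Zimmermann. Two hidden layers suffice: The caterpillar net. arXiv:2610.26795, 2026.

[12] A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Funct. Anal. Appl.*, 21(4):255–270, 1987.

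[13] R. Meshulam. On the homological dimension of lattices. *Order*, 25:153–155, 2008.

[14] J. Lawrence. Polytope volume computation. *Math. Comp.*, 57(195):259–271, 1991.

[15] C. Eur, A. Fink, M. Larson, and H. Spink. Signed permutohedra, delta-matroids, and beyond. *Proc. Lond. Math. Soc.*, 128(3), 2024.

[16] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee. Understanding deep neural networks with rectified linear units. In *ICLR*, 2018.
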